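# Social Welfare in Bandits When Users Can See the Past: Tight Rates for Open and Blinded Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret and $p$-mean regret judge a bandit algorithm by applying a welfare function to its users' expected rewards. The standard definitions take these expectations ex ante, as if no user could learn anything about those served earlier. We ask what fairness costs when each expectation is conditioned on what the user can see.

With $k$ arms and $T$ rounds, the minimax regret is $\Theta_p(\min\{1,\sqrt{H/T}\})$, and we determine $H$ for every $p\le1$ with no logarithmic gap. Write $q=-p$. If the whole history is public, then $H\asymp k\log k$ for Nash welfare and $H\asymp k^{1+q}$ for $q>0$. If only the last $w$ rounds are visible, $H$ interpolates between these values and the ex-ante ones. In a blinded Gaussian trial, where all rewards are public and all arms are hidden, a square-root law gives $H\asymp k^{\max\{q,\,1+q/2\}}$, with an extra factor $\log k$ at $q=0$ and $q=2$. Blinding therefore recovers the ex-ante rate when $p<-2$ and does not improve the rate for Nash welfare.

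## 1 Introduction

In a stochastic bandit problem, a learner assigns one of $k$ arms with unknown means $\mu_1,\dots,\mu_k$ to each of $T$ users. When the users are patients in a trial, the distribution of benefit matters as well as its total. Barman et al. (2023) therefore compare the best mean $\mu^*$ with the geometric mean of the numbers $\mathbb E[\mu_{I_t}]$, where $I_t$ is the arm of user $t$. Krishna et al. (2025) replace the geometric mean by a $p$-mean.

Sarkar, Pandey and Ray Chowdhury (2025) extend the theory to sub-Gaussian rewards with non-negative means. Their Welfarist-UCB has Nash regret $O(\sqrt{k\log k\log T/T})$ and, for $q=-p>0$, $p$-mean regret $O_p(\sqrt{k^{1+q}\log T/T})$. Sarkar, Dutta and Ray Chowdhury (2026) show that the optimal rate is $\sqrt{k^{\max\{1,q\}}/T}$ up to logarithmic factors.

Welfarist-UCB explores in randomly permuted blocks. Its analysis treats this as independent uniform sampling, because the two have the same marginals. They are not the same to a patient who knows what the previous patient received. If the only effective treatment has just been used, she has no chance of getting it in that block. More generally, an ex-ante guarantee credits her with the runs in which the learner found a good arm early, even when she can see that this run is not one of them. We ask how much fairness is attainable when users can see the past.

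| Each user sees | $p=0$ | $0<q<1$ | $q=1$ | $1<q<2$ | $q=2$ | $q>2$ |
|---|---|---|---|---|---|---|
| Nothing | $k$ | $k$ | $k\log k$ | $k^q$ | $k^2$ | $k^q$ |
| The last $w$ rounds | $k\log(2W)$ | $kW^q$ | $kW\log\frac{2k}W$ | $Wk^q$ | $Wk^2$ | $Wk^q$ |
| All rewards, no arms (Gaussian) | $k\log k$ | $k^{1+q/2}$ | $k^{3/2}$ | $k^{1+q/2}$ | $k^2\log k$ | $k^q$ |
| Everything | $k\log k$ | $k^{1+q}$ | $k^2$ | $k^{1+q}$ | $k^3$ | $k^{1+q}$ |

*Table 1: The order of $H$ in the minimax regret $\min\{1,\sqrt{H/T}\}$, where $q=-p$ and $W=\min\{w+1,k\}$. For $0<p\le1$, every row has $H\asymp k$. The first row was known up to logarithmic factors.*

Our contributions, summarized in Table 1, are as follows.

1. We determine the minimax regret for every window length $w$. Under full disclosure, the two rates of Sarkar et al. (2025), with $\sqrt{\log T}$ deleted, are optimal. This includes the factor $\sqrt{\log k}$ for Nash welfare.

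2. We determine the minimax regret of blinded Gaussian trials and find a transition at $p=-2$. The optimal algorithm uses its discoveries sparingly, so that the public rewards do not reveal whether it has made them.

3. All upper bounds come from one reduction, which confines the cost of fairness to the first $k/(\mu^*)^2$ rounds. The lower bounds need little disclosure. In the blinded case, the running total of the rewards suffices.

Appendix A discusses other related work and the ideas we borrow.

## 2 Preliminaries

There are $k\ge2$ arms with $1$-sub-Gaussian rewards and means in $[0,1]$. An instance is *Gaussian* if arm $i$ has law $N(\mu_i,1)$ for every $i$. In round $t$ the learner, which sees the entire past and may randomize privately, pulls $I_t$ and observes $R_t$. We assume $\mu^*>0$, since otherwise there is no regret. Throughout, $p\le1$ is fixed, $a=1+\max\{0,-p\}$, and the positive constants $c,C$ and those hidden in $\asymp$ depend only on $p$.

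**Remark 2.1.** Rescaling covers variance proxy $\sigma^2$ and means in $[0,\sigma]$, and multiplies all rates by $\sigma$. A finite minimax value requires some bound on $\mu^*$, because the first round alone can cost $\mu^*/(2T)$.

A *disclosure rule* specifies the view $\mathcal V_t$ of user $t$. We study two rules.

- **Window of length $w\in\{0,1,\dots,\infty\}$:** $\mathcal V_t=\sigma(I_u,R_u:t-w\le u<t)$.
- **Blinded:** $\mathcal V_t=\sigma(R_u:u<t)$.

The *prospect* of user $t$ is $v_t=\mathbb E[\mu_{I_t}\mid\mathcal V_t]$, computed under the true instance. The remaining expectation can be placed inside or outside the $p$-mean:
$$
\mathrm{Reg}_p=\mu^*-\Big(\frac1T\sum_{t=1}^T\mathbb E\,v_t^p\Big)^{1/p},
\qquad
\underline{\mathrm{Reg}}_p=\mu^*-\mathbb E\Big(\frac1T\sum_{t=1}^Tv_t^p\Big)^{1/p}.
$$
At $p=0$ we use the corresponding geometric means. For $w=0$ both reduce to the usual $p$-mean regret.

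Put $x_t=v_t/\mu^*$, and for $x\in[0,1]$ define
$$
L(x)=\int_x^1u^{p-1}\,du,\qquad \psi(x)=1+L(x).
$$
The loss $L$ is convex and decreasing, and $L(x)\ge1-x$. For $x\ge\delta$ we also have $L(x)\le\delta^{p-1}(1-x)$. The loss of a $p$-mean is the average of the losses. Hence Jensen's inequality gives
$$
\mu^*-\frac1T\sum_t\mathbb E\mu_{I_t}\le\underline{\mathrm{Reg}}_p\le\mathrm{Reg}_p\le\frac{\mu^*}T\sum_t\mathbb EL(x_t).\tag{1}
$$
It also shows that enlarging a view cannot decrease $\mathbb EL(x_t)$. From $L(xy)=L(y)+y^pL(x)$ and $\psi(y)\le y^{-a}$ we obtain
$$
\psi(x')\le\max\{1,x/x'\}^a\,\psi(x)\qquad(0<x,x'\le1).\tag{2}
$$

Each rule has a *profile*. For $0\le s\le k$ and $W=\min\{w+1,k\}$, it is
$$
\beta(s)=\frac{\max\{1,s/W\}}k\quad\text{(window)},\qquad
\beta(s)=\frac{\max\{1,\sqrt s\}}k\quad\text{(blinded)}.
$$
Set $\beta(s)=\beta(k)$ for $s>k$. Both profiles are non-decreasing and satisfy $\beta(s/\lambda)\ge\beta(s)/\lambda$ for $\lambda\ge1$. Finally, define
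$$
H=\int_0^k\psi(\beta(s))\,ds\ \ge k,\qquad \varepsilon=\min\{1,\sqrt{H/T}\}.
$$

## 3 Algorithm and Results

Our algorithm, Discreet-UCB, runs several copies of MOSS, the minimax-optimal variant of UCB, in the anytime form of Lemma C.1. It mixes them with *reserves*, which protect users while MOSS is still learning. Reserves are built from *scouts*. Every component sees only its own pulls and makes one pull each time it is called.

**Scout$(\theta)$.** A scout works in batches. Batch $m$ examines an arm $A_m$, and $A_1$ is uniform on $[k]$. When called during batch $m$, the scout tosses a fair coin. It either *tests*, by pulling $A_m$, or *replays*, by pulling a uniform entry of $A_1,\dots,A_m$ and ignoring the reward.

A batch ends after $b=\lceil100/\theta^2\rceil$ tests. If their rewards are $z_1,\dots,z_b$, the batch *passes* with probability
$$
\Big(1+\exp\Big(-\theta\sum_{j\le b}(z_j-\theta/2)\Big)\Big)^{-1}
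$$
and *fails* otherwise. The scout keeps its arm until the failures since that arm was drawn outnumber the passes. It then draws a fresh uniform arm from $[k]$.

**Reserve$(\theta)$ for a window.** If $W=k$, pull an independent uniform arm on every call. Otherwise call $W=w+1$ independent scouts in cyclic order.

**Reserve$(\theta)$ for a blinded trial.** On the $n$-th call, let $D_n=\lceil\theta\sqrt n\rceil$. With probability $1/2$, pull a uniform arm. Otherwise call a uniformly chosen one of the independent scouts numbered $1,\dots,D_n$.

> **Algorithm 1: Discreet-UCB**
>
> **Input:** $k$, $T$, $p$ and the disclosure rule.
>
> Start $r=\lceil6a+12\rceil$ copies of MOSS. For each $j\ge0$ with $\theta_j=2^j\varepsilon\le1$, start Reserve$(\theta_j)$. Let $\pi$ be the distribution on these indices with $\pi_j\propto2^{-j/(2a)}$.
>
> In round $t$, let $S_t$ be the total reward of all earlier calls to MOSS, and set $\gamma_t=\frac13\big(1+|S_t|/\sqrt{kt}\big)^{-1}$. Do one of the following.
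>
> 1. With probability $1/3$, call a uniformly chosen copy of MOSS.
> 2. With probability $\gamma_t$, draw $j\sim\pi$ and call Reserve$(\theta_j)$.
> 3. Otherwise, choose a copy of MOSS uniformly. Pull a uniform entry of the list of its past arms and its next arm, and ignore the reward.

**Theorem 3.1 (Windows).** *Let $k\ge2$, $T\ge1$ and $0\le w\le\infty$. Discreet-UCB has $\mathrm{Reg}_p\le C\varepsilon$ on every instance. Every algorithm has $\underline{\mathrm{Reg}}_p\ge c\varepsilon$ on some Gaussian instance. Here*
$$
H\asymp\begin{cases}
k,&0<p\le1,\\
k\log(2W),&p=0,\\
kW^{|p|},&-1<p<0,\\
kW\log(2k/W),&p=-1,\\
Wk^{|p|},&p<-1.
\end{cases}
$$

**Remark 3.1 (Comparison with Welfarist-UCB).** A window of $k-1$ rounds already costs as much as full disclosure. It forces the dependence on $k$ obtained by Sarkar et al. (2025) for $p\le0$. Their algorithm does not itself withstand disclosure. With deterministic rewards $(1,0,\dots,0)$ and $w\ge1$, its second user has prospect zero with probability $1/k$, so $\mathrm{Reg}_p=1$ for all $p\le0$ and $T\ge2$.

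**Remark 3.2 (Comparison with UCB-HARE).** The polynomial improvement achieved by the UCB-HARE algorithm of Sarkar et al. (2026) is impossible in an open trial. For $w=0$ and bounded means, Theorem 3.1 also closes the logarithmic gap between their bounds.

**Theorem 3.2 (Blinded trials).** *Let $k\ge2$ and $T\ge1$. Discreet-UCB has $\mathrm{Reg}_p\le C\varepsilon$ on every Gaussian instance. Every algorithm has $\underline{\mathrm{Reg}}_p\ge c\varepsilon$ on some Gaussian instance. Here*
$$
H\asymp\begin{cases}
k,&0<p\le1,\\
k\log k,&p=0,\\
k^{1+|p|/2},&-2<p<0,\\
k^2\log k,&p=-2,\\
k^{|p|},&p<-2.
\end{cases}
$$

**Remark 3.3 (Smaller views).** The lower bound in Theorem 3.1 uses only the arms in the window. The one in Theorem 3.2 uses only $R_1+\dots+R_{t-1}$. The rates are therefore unchanged when only this information is disclosed.

**Remark 3.4 (Blinding needs an assumption on the noise).** A general sub-Gaussian reward can identify its arm. Over that class, blinded trials have the full-disclosure rate, as shown at the end of Appendix B.4.

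## 4 Proof Techniques

The profiles have an informal explanation. Suppose one arm has mean $\Delta$ and the others have mean zero. In $s/\Delta^2$ rounds a learner can screen about $s$ arms, so it finds the good one with probability about $s/k$. If it then plays that arm in a fraction $\alpha$ of the rounds, and users cannot tell, their relative prospect is about $\alpha s/k$. Staying out of a typical window requires $\alpha\lesssim1/W$. Staying within the noise of the rewards requires $\alpha\lesssim1/\sqrt s$.

In the proofs, each component receives its own randomness and its own independent stacks of rewards, with separate stacks for tests and replays. This does not change the law of the process. It makes the components' trajectories, indexed by their own calls, independent.

### 4.1 Upper bounds

For a scout, write $X_m=\frac1m\sum_{j\le m}\mu_{A_j}$.

**Lemma 4.1 (Progress of a scout).** *If $\mu^*\ge\theta$, then $\mathbb EX_m\ge\frac\theta{24}\min\{1,m/k\}$.*

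*Proof.* A batch passes when $\theta\sum_j(z_j-\theta/2)+\zeta>0$, where $\zeta$ is an independent standard logistic variable. This sum has variance at most $B+4$, where $B=b\theta^2\ge100$. Call an arm *poor* if its mean is at most $\theta/4$. The sum has mean at most $-B/4$ for a poor arm and at least $B/2$ for a best arm. By Chebyshev's inequality, the former passes with probability at most $1/4$ and the latter with probability at least $3/4$. By the gambler's ruin formulas, a poor arm lasts at most two batches in expectation, and a best arm is kept forever with probability at least $2/3$.

Let $m'=\lceil m/2\rceil$, and let $\nu$ be the expected number of the first $m'$ batches that begin with a fresh draw. If $\nu\le m'/4$, then in expectation at least $m'/2$ of these batches use an arm that is not poor. This gives $\mathbb EX_m\ge\theta/16$.

Suppose instead that $\nu>m'/4$. The events that a best arm is drawn at batch $j$ and kept forever are disjoint. Their union over $j\le m'$ has probability at least $2\nu/(3k)\ge m/(12k)$, and on it $X_m\ge\theta/2$. ∎

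Let $y_n$ be the prospect, divided by $\mu^*$, of user $n$ when Reserve$(\theta)$ runs alone under the given disclosure rule.

**Lemma 4.2 (Reserves attain the profile).** *Suppose $\theta\le\mu^*\le2\theta$. In the blinded case, suppose also that the instance is Gaussian. Then $\mathbb E\psi(y_n)\le C\psi(\beta(n\theta^2))$ for all $n\ge1$.*

*Proof for windows.* If $W=k$, then $y_n\ge1/k=\beta(n\theta^2)$. Otherwise user $n$ receives call number $j=\lceil n/W\rceil$ of some scout. Her view involves only the other scouts, so her prospect equals her unconditional expected reward.

The scout's current batch is $M=1+\lfloor\mathrm{Bin}(j-1,\frac12)/b\rfloor$. It is independent of $(X_m)_m$ and is at least $\max\{1,j/(2b)\}$ with probability at least $1/2$. Counting only replays, Lemma 4.1 gives $y_n\ge\mathbb EX_M/(2\mu^*)\ge c\beta(n\theta^2)$. Now apply (2). ∎

The blinded case is proved in Appendix B.1. There a scout occupies a fraction of about $1/(\theta\sqrt n)$ of the rounds, and its effect on the public rewards is bounded in Rényi divergence.

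**Lemma 4.3 (Reduction).** *On any instance for which the reserves satisfy Lemma 4.2, Discreet-UCB has $\mathrm{Reg}_p\le C\varepsilon$.*

The proof, in Appendix B.2, uses the reserve only when all copies of MOSS have performed badly. After round $k/(\mu^*)^2$, the probability of this event falls faster than the reserve's protection weakens.

### 4.2 Lower bounds

Fix an algorithm and $0<\Delta\le1$. Let $\mathbb P_i$ be its law on the Gaussian instance with $\mu_i=\Delta$ and all other means zero. Let $\mathbb P_0$ be its law when all means vanish. The next lemma finds visible events that are likely, and on which the good arm is rarely pulled.

**Lemma 4.4 (Visible bad news).** *Let $1\le n\le T$ and $s=n\Delta^2\le k/8$. There are events $E_{i,t}\in\mathcal V_t$, for $i\in[k]$ and $t\le n$, such that*
$$
\frac1k\sum_i\mathbb P_i(E_{i,t}^c)\le\frac14\quad\text{for each }t,
\qquad
\frac1k\sum_i\sum_{t\le n}\mathbb P_i(I_t=i,\ E_{i,t})\le C_0\,n\beta(s),
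$$
*where $C_0$ is an absolute constant.*

Appendix B.3 proves the lemma, and Appendix B.4 derives both lower bounds from it. Together with Lemmas 4.2 and 4.3 and the evaluation of $H$ in Lemma C.3, this proves Theorems 3.1 and 3.2.

## 5 Conclusion

The cost of fairness in bandits depends polynomially on what users can see. Under strong inequality aversion, publishing Gaussian outcomes is free up to constants, while publishing a single block of assignments multiplies the regret by $\sqrt k$. We have not optimized the constants or their dependence on $p$, and our algorithm uses the horizon. Horizon-free algorithms and delayed disclosure remain open.

## Appendix A: Related Works

**Welfare in bandits.** The closest results are the ex-ante bounds of Sarkar et al. (2025, 2026). The second paper also uses instances with a single good arm, and it pairs exploratory pulls with pulls of a promising arm. Letting observed rewards decide when to withdraw protective exploration goes back to Barman et al. (2023) and Sarkar et al. (2025). Ghosh (2026) studies the geometric mean of the realized values $\mu_{I_t}$ and shows that it requires a positive lower bound on every mean. That criterion conditions on the user's own arm. Ours stops just before that arm is drawn and permits zero means. In the language of Holmström and Myerson (1983), it is an interim criterion.

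**Disclosure.** The predictability of balanced designs has been studied since Blackwell and Hodges (1957), as a source of selection bias. Immorlica et al. (2018) design disclosure policies with mutually independent groups of users in order to incentivize exploration. Our cyclic scouts use a similar independence, but the disclosure rule is imposed on the learner.

**Covertness and search.** The square-root law is due to Bash et al. (2013) in covert communication, and Chang and Bloch (2023) study covert best-arm identification. There covertness is a constraint. Here it arises from the welfare objective. Estimate (3) below is of the kind used for privacy amplification by subsampling (Abadi et al., 2016). Scouts resemble strategies for infinitely many arms (Berry et al., 1997), and replaying a uniform past arm is a standard device (Bubeck et al., 2009).

## Appendix B: Missing Proofs

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

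### B.1 Proof of Lemma 4.2 for blinded trials

Fix $n$, and put $D=D_n$ and $\kappa=\min\{1,D/k\}\ge\beta(n\theta^2)$. By (2), it suffices to prove $\mathbb E(\kappa/y_n)^a\le C$. The uniform pulls give $y_n\ge1/(2k)$, which settles $D\le3$. Assume $D\ge4$ and fix a scout with index $\ell\in(D/4,D/2]$. There are at least $D/8$ such scouts.

**Step 1: the scout is in a batch of order $D$.** Call round $u$ *active* if $D_u\ge\ell$. Every $u\ge n/4$ is active, because $\theta\sqrt u>(D-1)/2>\ell-1$. The number $N$ of the scout's tests before round $n$ is a sum of independent Bernoulli variables, with parameter $1/(4D_u)$ for each active $u<n$. Hence
$$
\frac D{16\theta^2}\le\frac n{8D}\le\mathbb EN\le\frac nD\le\frac D{\theta^2}.
$$
By the Chernoff bound, the event $\mathcal A=\{N\notin[D/(32\theta^2),2D/\theta^2]\}$ has probability at most $2e^{-cD}$. It is independent of the scout's batch arms.

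Let $m=\lceil D/3232\rceil$. Outside $\mathcal A$, the current batch $M=1+\lfloor N/b\rfloor$ lies in $[m,Cm]$. Since the means are non-negative,
$$
X_M\ge cX_m\mathbf 1_{\mathcal A^c}.
$$
Lemma 4.1 gives $\mathbb EX_m\ge c\mu^*\kappa$.

**Step 2: one round reveals little.** Let $\mathcal D$ be the class of probability densities $\varphi e^h$ in which $h$ is $3\theta$-Lipschitz. It is closed under mixtures and contains the density of every arm. For $\xi\sim N(0,1)$, normalization gives $e^{-h(0)}=\mathbb Ee^{h(\xi)-h(0)}$. Thus $|h(0)|\le C\theta$ and $|h(z)|\le C\theta(1+|z|)$.

Take $f_0,f,g\in\mathcal D$ and $\alpha\in[0,1]$, and put $F=(1-\alpha)f_0+\alpha f$ and $G=(1-\alpha)f_0+\alpha g$. The ratio $\rho=F/G$ satisfies $|\rho(z)-1|\le C\alpha\theta e^{C|z|}$. Taylor's theorem gives
$$
\rho^{a+1}\le1+(a+1)(\rho-1)+C(\rho-1)^2\max\{1,\rho\}^{a-1}.
$$
Integrate against $G(z)\le C\varphi(z)e^{C|z|}$. The linear term vanishes, leaving
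$$
\int F^{a+1}G^{-a}\le1+C\alpha^2\theta^2.\tag{3}
$$

**Step 3: the whole past reveals little.** Let $\mathcal H$ be generated by $R_1,\dots,R_{n-1}$ and the set of rounds before $n$ that went to other scouts. Define
$$
U=\frac{\mathbb E[X_m\mid\mathcal H]}{\mathbb EX_m},\qquad
V=\frac{\mathbb E[X_m\mathbf 1_{\mathcal A}\mid\mathcal H]}{\mathbb EX_m}.
$$
Then $0\le V\le U$ and $\mathbb EV=\mathbb P(\mathcal A)$. Moreover, $U$ is the likelihood ratio on $\mathcal H$ of the measure $d\mathbb Q=X_m\,d\mathbb P/\mathbb EX_m$ to $\mathbb P$.

Condition on the set of rounds given to other scouts and on their rewards. These have the same law under $\mathbb P$ and $\mathbb Q$. Each remaining round $u$ independently goes to our scout with probability $\alpha_u$. Here $\alpha_u=1/(D_u+1)\le4/D$ if $u$ is active, and $\alpha_u=0$ otherwise. If it does not go to the scout, it is a uniform pull, with reward density $f_0=\frac1k\sum_i\varphi(\cdot-\mu_i)\in\mathcal D$.

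Let $\Xi$ be the scout's entire sequence of batch arms and verdicts. Given $\Xi$, its batches of test rewards are independent. A batch on arm $i$ has density proportional to $\chi(z)\prod_j\varphi(z_j-\mu_i)$, where $\chi(z)$ is the probability of its verdict. For either verdict, $\log\chi$ is $\theta$-Lipschitz in each coordinate. This property survives integration over later coordinates. Since $\mu_i\le2\theta$, the density of the next test reward, given $\Xi$ and the earlier ones, lies in $\mathcal D$. So does the density of a replayed reward.

Therefore, given $\Xi$ and the complete past, each remaining reward has a density of the form $(1-\alpha_u)f_0+\alpha_uf$ with $f\in\mathcal D$. This also holds under $\mathbb Q$, because $X_m$ is a function of $\Xi$. Averaging over unobserved variables preserves the form. It thus holds, under both measures, given only the earlier remaining rewards. Integrating out these rewards from last to first with (3), we obtain
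$$
\mathbb EU^{-a}\le\big(1+C\theta^2/D^2\big)^n\le C,
$$
because $n\theta^2\le D^2$.

**Step 4: combining the scouts.** Put $Z_\ell=1/D+U-V$. We always have $Z_\ell\ge1/D$, and $Z_\ell\ge U$ when $V\le1/D$. By Markov's inequality,
$$
\mathbb EZ_\ell^{-a}\le\mathbb EU^{-a}+D^{a+1}\mathbb P(\mathcal A)\le C.
$$
In round $n$, scout $\ell$ replays with probability $1/(4D)$, independently of the past. By Step 1 and $1/k\ge\kappa/D$,
$$
y_n\ge\frac1{2k}+\frac{c\kappa}D\sum_\ell\mathbb E[Z_\ell-1/D\mid R_1,\dots,R_{n-1}]
\ge c\kappa\operatorname*{avg}_\ell\mathbb E[Z_\ell\mid R_1,\dots,R_{n-1}],
$$
where $\ell$ ranges over $(D/4,D/2]$. Convexity of $z\mapsto z^{-a}$ now gives $\mathbb E(\kappa/y_n)^a\le C$. ∎

### B.2 Proof of Lemma 4.3

Write $\mu=\mu^*$. The claim is trivial if $\mu\le\varepsilon$. Otherwise $\varepsilon=\sqrt{H/T}$, and we can choose $j$ with $\theta_j\le\mu<2\theta_j$. Then
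$$
\pi_j^{-2a}\le C2^j\le C\mu/\varepsilon.\tag{4}
$$
Let $\lambda_t=1+\mu\sqrt{t/k}$, and let $N_t$ be one plus the number of calls to Reserve$(\theta_j)$ before round $t$.

**The mixing probability.** The sum $S_t$ equals $\mu$ times a $\mathrm{Bin}(t-1,1/3)$ variable, minus the accumulated gaps of the MOSS pulls, plus a $\sqrt t$-sub-Gaussian noise term. Lemma C.1 gives $\mathbb E|S_t-\mu t/3|\le C\sqrt{kt}$. Since $\gamma_t\mu t/3\le\sqrt{kt}+|S_t-\mu t/3|$, we get
$$
\mathbb E\gamma_t\le C\sqrt{k/t}\,/\mu.\tag{5}
$$
Also $\|S_t\|_{6a}\le\mu t+C\sqrt t$. With Lemma C.2, this yields
$$
\|1/\gamma_t\|_{6a}\le C\lambda_t,\qquad\|t/N_t\|_{3a}\le C\lambda_t/\pi_j.\tag{6}
$$

**The copies of MOSS.** Let $n_{\ell,t}$ be the length of the list of copy $\ell$ in option 3, and let $d_{\ell,t}$ be the average of $1-\mu_i/\mu$ over that list. The lengths are independent of the copies' trajectories. Given the lengths, the $d_{\ell,t}$ are independent, with means at most $140\sqrt{k/n_{\ell,t}}/\mu$. By Lemma C.2, every fixed moment of $t/n_{\ell,t}$ is bounded.

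Let $\mathcal B_t$ be the event that $d_{\ell,t}>1/2$ for all $\ell$. The inequalities of Markov and Hölder give
$$
\mathbb Ed_{\ell,t}\le C\sqrt{k/t}\,/\mu,\qquad\mathbb P(\mathcal B_t)\le C\lambda_t^{-r}.\tag{7}
$$
Lemma C.1, (5) and (7) bound the ordinary regret of options 1, 2 and 3 respectively. Therefore
$$
\sum_t\mathbb E(1-\mu_{I_t}/\mu)\le C\sqrt{kT}/\mu.\tag{8}
$$

**Enlarging the view.** Let $\mathcal O_t$ be generated by the trajectories of all components other than Reserve$(\theta_j)$, the reward stacks of option 3, and the top-level random choices before round $t$. It determines $\gamma_t$, $N_t$ and $\mathcal B_t$. It is independent of the trajectory of Reserve$(\theta_j)$, because no decision outside that reserve uses its data.

Give user $t$ both $\mathcal O_t$ and the view of the reserve's own user number $N_t$. Under either disclosure rule, this enlarges $\mathcal V_t$. It therefore suffices to bound $\mathbb EL(x_t)$ for the enlarged view.

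Outside $\mathcal B_t$, option 3 ensures $x_t\ge1/(6r)$, so $L(x_t)\le C(1-x_t)$. On $\mathcal B_t$ we use $x_t\ge\gamma_t\pi_jy_{N_t}$. By Lemma 4.2, (2) and the scaling property of $\beta$,
$$
\mathbb E[\psi(y_{N_t})\mid\mathcal O_t]\le C\psi(\beta(N_t\theta_j^2))\le C(t/N_t)^a\psi(\beta(t\mu^2)).
$$
Applying (2) again, and then Hölder's inequality with (6) and (7), we find
$$
\begin{aligned}
\mathbb E[L(x_t)\mathbf 1_{\mathcal B_t}]
&\le C\pi_j^{-a}\,\psi(\beta(t\mu^2))\,\mathbb P(\mathcal B_t)^{1/3}\,\|1/\gamma_t\|_{3a}^a\,\|t/N_t\|_{3a}^a\\
&\le C\pi_j^{-2a}\lambda_t^{-4}\psi(\beta(t\mu^2)).
\end{aligned}
$$
The last step uses $r/3\ge2a+4$. By monotonicity,
$$
\sum_{t\ge1}\lambda_t^{-4}\psi(\beta(t\mu^2))
\le\frac1{\mu^2}\int_0^\infty\frac{\psi(\beta(s))}{(1+\sqrt{s/k})^4}\,ds
\le\frac{H+k\psi(\beta(k))}{\mu^2}\le\frac{2H}{\mu^2}.
$$
Combining this with (1), (4) and (8) gives
$$
\mathrm{Reg}_p\le C\sqrt{k/T}+\frac{CH}{\varepsilon T}\le C\varepsilon.\qquad∎
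$$

### B.3 Proof of Lemma 4.4

Restrict all laws to the first $n$ rounds. The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is $\Delta^2/2$ times the expected number of pulls of arm $i$ under $\mathbb P_0$. These divergences sum to $s/2$. Comparison with the Hellinger distance gives $(\sqrt{\mathbb P_i(F)}-\sqrt{\mathbb P_0(F)})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ for any event $F$. Hence, for any events $F_1,\dots,F_k$,
$$
\sum_i\mathbb P_i(F_i)\le2\sum_i\mathbb P_0(F_i)+s.\tag{9}
$$

**Windows.** Let $w'=\min\{w,\lfloor k/16\rfloor\}$, and let $E_{i,t}$ be the event that arm $i$ is not pulled in the $w'$ rounds before $t$. At most $w'$ of these events fail for a given $t$. So (9) gives $\sum_i\mathbb P_i(E_{i,t}^c)\le2w'+s\le k/4$.

Put $W'=w'+1\ge W/16$, and split $[n]$ into $\lceil n/W'\rceil$ intervals of length at most $W'$. Within an interval, $\{I_t=i\}\cap E_{i,t}$ occurs at most once, and only if $i$ is pulled there. Apply (9) to the events that $i$ is pulled in a given interval, and sum over the intervals. Since $s\le n$,
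$$
\sum_i\sum_{t\le n}\mathbb P_i(I_t=i,E_{i,t})\le2n+s\lceil n/W'\rceil\le n(3+16s/W)\le19kn\beta(s).
$$

**Blinded trials.** Let $Y_t=R_1+\dots+R_t$ and $E_{i,t}=\{|Y_{t-1}|\le4\sqrt n\}$. Chebyshev's inequality gives $\mathbb P_0(E_{i,t}^c)\le1/16$, and the first claim follows from (9).

Let $\Lambda_i=d\mathbb P_i/d\mathbb P_0$ and $\bar{\mathbb P}=\frac1k\sum_i\mathbb P_i$. Each round contributes to exactly one $\Lambda_i$, so $\sum_i\log\Lambda_i=\Delta Y_n-s/2$. Using $1-x\le-\log x$,
$$
\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)=\mathbb E_0\Big(1-\frac1k\sum_i\Lambda_i\Big)_+
\le\frac{\mathbb E_0(s/2-\Delta Y_n)_+}k\le\frac{s+\sqrt s}k.\tag{10}
$$

Consider $G_t=\Phi(Y_t/\sqrt{2n-t})\in[0,1]$, for which $G_0=\mathbb E_0G_n=1/2$. Given the past and $I_t$, the mean of $G_t$ is
$$
\Phi\Big(\frac{Y_{t-1}+\mu_{I_t}}{\sqrt{2n-t+1}}\Big).
$$
Under $\mathbb P_i$, the conditional increment of $G_t$ is thus always non-negative. On $\{I_t=i\}\cap E_{i,t}$ it is at least $\varphi(5)\Delta/\sqrt{2n}$. Summing over $t$, averaging over $i$ and using (10), we obtain
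$$
\frac{\varphi(5)\Delta}{\sqrt{2n}}\cdot\frac1k\sum_i\sum_{t\le n}\mathbb P_i(I_t=i,E_{i,t})
\le\bar{\mathbb E}G_n-\mathbb E_0G_n\le\frac{s+\sqrt s}k.
$$
The second claim follows because $\sqrt n/\Delta=n/\sqrt s$. ∎

### B.4 Proof of the lower bounds

We first recall the classical bound. For $\Delta=\frac12\min\{1,\sqrt{k/T}\}$, Pinsker's inequality gives $\frac1k\sum_i\mathbb P_i(I_t=i)\le\frac1k+\frac\Delta2\sqrt{T/k}\le\frac34$. By (1), some instance has $\underline{\mathrm{Reg}}_p\ge\Delta/4$. We may therefore assume $T\ge k$ and $H\ge C_1k$, where $C_1$ is a large constant depending on $p$. Since $H\le k^{1+a}$, this also ensures $k\ge8$.

Now take $\Delta=\varepsilon$ and $n_0=k/(8\Delta^2)$, so that $1\le n_0\le T$. Draw $i$ uniformly and run the algorithm under $\mathbb P_i$. Then $x_t=\mathbb P_i(I_t=i\mid\mathcal V_t)$.

For each power of two $n\le n_0$, let $J_n$ be the set of integers in $(n/2,n]$, and let $\beta_n=\beta(n\Delta^2)$. For $t$ uniform in $J_n$, Lemma 4.4 gives $\mathbb E[x_t\mathbf 1_{E_{i,t}}]\le2C_0\beta_n$ and $\mathbb P(E_{i,t}^c)\le1/4$. By Markov's inequality, $x_t\le8C_0\beta_n$ with probability at least $1/2$. Define
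$$
Z=\sum_n\psi(\beta_n)\,\#\{t\in J_n:x_t\le8C_0\beta_n\},\qquad
Z_{\max}=\sum_n\psi(\beta_n)|J_n|.
$$
Then $0\le Z\le Z_{\max}$ and $\mathbb EZ\ge Z_{\max}/2$. Hence $Z\ge Z_{\max}/4$ with probability at least $1/3$. Since $\psi\circ\beta$ is non-increasing, and constant on $[0,1]$,
$$
Z_{\max}\ge\frac14\int_0^{n_0}\psi(\beta(u\Delta^2))\,du\ge\frac H{32\Delta^2}.
$$
On the event $Z\ge Z_{\max}/4$, inequality (2) gives, for $C_1$ large enough,
$$
\sum_{t\le T}L(x_t)\ge\sum_{t\le n_0}(\psi(x_t)-1)\ge cZ-n_0\ge\frac{c'H}{\Delta^2}\ge c'T.
$$
The realized $p$-mean of $(x_t)$ then has loss at least $c'$, so it is at most $1-c''$. It never exceeds $1$. Thus $\underline{\mathrm{Reg}}_p\ge c''\varepsilon/3$ on average over $i$, and hence for some $i$. ∎

**Proof of Remark 3.4.** The upper bound follows from Theorem 3.1 with $w=\infty$. For the lower bound, support arm $j$ on $\{\pm z_j\}$, where $z_1,\dots,z_k\in[1/2,1]$ are distinct. Rewards then identify arms, so the blinded view is the full history. Give the good arm mean $\Delta/4$ and the others mean zero. The divergence per pull is $-\frac12\log(1-\Delta^2/(16z_i^2))\le\Delta^2/2$, so (9) holds. The window argument used Gaussianity only through (9), and so it applies with $w=\infty$. ∎

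## Appendix C: Auxiliary Lemmas

**Lemma C.1 (Anytime MOSS).** *Restart MOSS with horizons $1,2,4,\dots$. On every instance, the expected cumulative regret of the first $n$ pulls is at most $140\sqrt{kn}$.*

*Proof.* For $1$-sub-Gaussian arms, MOSS (Audibert and Bubeck, 2009) with horizon $n$ has regret at most $39\sqrt{kn}+\sum_i(\mu^*-\mu_i)$; see Lattimore and Szepesvári (2020, Theorem 9.1). Our gaps are at most one, so the regret is at most $\min\{n,39\sqrt{kn}+k\}\le40\sqrt{kn}$. Sum over the restarts. ∎

**Lemma C.2 (Inverse counts).** *Let $\xi_u\in\{0,1\}$ be adapted, with conditional means $g_u>0$ given the past. Put $N_t=1+\sum_{u<t}\xi_u$. For $\rho\ge1$,*
$$
\|t/N_t\|_\rho\le C_\rho\max_{u\le t}\|1/g_u\|_{2\rho}.
$$

*Proof.* Let $\Gamma=\sum_{u\le t}g_u$. The conditional mean of $e^{-\xi_u}$ is at most $e^{-g_u/2}$, so $\mathbb Ee^{\Gamma/2-N_t}\le1$. Hence $Z=(\Gamma/2-N_t)_+$ satisfies $\mathbb P(Z>z)\le e^{-z}$. We have $\Gamma\le2N_t(1+Z)$, and $t/\Gamma\le\frac1t\sum_{u\le t}1/g_u$ by convexity. Thus $t/N_t\le2(1+Z)\frac1t\sum_{u\le t}1/g_u$. Apply the Cauchy–Schwarz and Minkowski inequalities. ∎

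**Lemma C.3.** *The integral $H$ has the orders stated in Theorems 3.1 and 3.2.*

*Proof.* For $p>0$, we have $1\le\psi\le1+1/p$. For $p=0$, the window integral equals $2k-W+k\log W$. The blinded integral has order $k\log k$, because $1/k\le\beta\le1/\sqrt k$. For $q=-p>0$, we have $\psi(x)\asymp x^{-q}$. The window and blinded integrals then have the respective orders
$$
Wk^q\Big(1+\int_1^{k/W}u^{-q}\,du\Big)\qquad\text{and}\qquad k^q\Big(1+\int_1^ks^{-q/2}\,ds\Big).\qquad∎
$$
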